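# A Randomized Method for Strictly Convex Bound-Constrained Quadratic Optimization with $\sqrt n\,(n\kappa)^{o(1)}$ Active Set Subproblems per Digit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Active set methods solve linear systems with principal submatrices of the Hessian $H$. Trust-region and interior point methods need systems with matrix $H+D$, where $D\succeq0$ is diagonal. This paper shows that, with randomization, systems of the first kind can replace those of the second. Let $H\in\mathbb R^{n\times n}$ be positive definite, with known eigenvalue bounds of ratio $\kappa$. Then a system with matrix $H+D$ can be solved to relative accuracy $\varepsilon$ with an expected number $(n\kappa)^{o(1)}\log(1/\varepsilon)$ of principal systems and products with $H$. Hence $\sqrt n\,(n\kappa)^{o(1)}\log(1/\varepsilon)$ such operations suffice, in expectation, to decrease the reduced gradient of a bound-constrained quadratic problem by the factor $\varepsilon$, even if its solution is degenerate. For $\kappa$ polynomial in $n$, this is the iteration bound of interior point methods up to a factor $n^{o(1)}$. A deterministic algorithm needs $\Omega(\min\{n,\kappa^{1/4}\})$ operations for a single system with matrix $H+D$ in the worst case. The results assume exact arithmetic, and the upper bounds are asymptotic.

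**Keywords** Bound-constrained optimization · Active set method · Trust-region method · Randomized algorithm · Complexity analysis

**Mathematics Subject Classification** 90C20 · 90C60 · 65K05 · 65F08

## 1 Introduction

The subject of this paper is the problem

$$\min\ f(x):=c^Tx+\tfrac12x^THx\qquad\text{s.t.}\quad x\in\mathbf x:=[\underline x,\overline x]\subseteq\mathbb R^n. \tag{1.1}$$

The **Hessian** $H$ is symmetric positive definite with condition number at most $\kappa$, and bounds may be infinite. We write $g(x)=c+Hx$ for the **gradient** and $\widehat x$ for the solution. Bound-constrained least-squares problems of full column rank have this form.

### 1.1 Related Work

Kimiaei [10] combined the active set strategy of Neumaier and Azmi [18] with a trust region. His aims were a complexity bound in terms of the reduced gradient, the exclusion of unlimited **zigzagging**, and good performance on ill-conditioned least-squares problems. Two subproblems occur in his paper. The first is an unconstrained quadratic problem on a working set [10, (1.4)]. The second is a trust-region problem over a box [10, (1.8)], which has the form (1.1) when the model Hessian is positive definite. We ask how many subproblems of the first kind are needed to solve an ill-conditioned problem of the second kind.

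Three families of methods are relevant.

- **Active set methods** use principal submatrices of $H$. Finite termination was studied by Moré and Toraldo [14], and a linear rate governed by $\kappa$ was obtained by Dostál and Schöberl [6]. Classical pivoting rules can take exponentially many steps (Fathi [8]). The bound of Fujishige et al. [9] for nonnegative least squares is polynomial in $n$ and a circuit imbalance measure.
- **Accelerated gradient methods** use products with $H$ and need $\mathcal O(\sqrt\kappa)$ of them per digit [17].
- **Interior point methods** need $\mathcal O(\sqrt n)$ steps per digit [13,17]. Each step solves a system with matrix $H+D$ for a new diagonal matrix $D$.

The work closest to our technique represents a weighted least-squares solution as a convex combination of basic solutions (Ben-Tal and Teboulle [3]). In the form used by Mutný et al. [15], $(H+\lambda\,\mathrm{Id})^{-1}$ is the mean of the zero-padded matrices $(H_{SS})^{-1}$ when $S$ has probability proportional to $\det(H_{SS}/\lambda)$. This identity motivates our construction, but it leaves two difficulties. The distribution of $S$ depends on $H$, whose entries we may not read. Moreover, single samples can be very far from their mean in the norm in which the system must be solved.

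Our tools include stochastic localization (Eldan [7], used for parallel sampling by Anari et al. [1]), leverage score sampling (Spielman and Srivastava [19], see also Li and Schild [12]), the diagonal estimator of Bekas et al. [2], and recursive preconditioning (Spielman and Teng [20]).

### 1.2 Active Set Strategy

As in [10,18], the critical measure is the **reduced gradient** $g^{\rm red}(x)$. It arises from $g(x)$ by zeroing each component with $x_i=\underline x_i$ and $g_i\ge0$, or with $x_i=\overline x_i$ and $g_i\le0$. Equivalently, it is the shortest vector in the sum of $g(x)$ and the normal cone of $\mathbf x$ at $x$. An active variable is **strongly active** at $\widehat x$ if $g_i(\widehat x)\neq0$.

A **call** is one of the following two operations, for a vector $v$ chosen by the algorithm:

(i) computing $Hv$, which amounts to one gradient evaluation;

(ii) choosing a **working set** $S\subseteq\{1,\dots,n\}$ and solving the **active set subproblem**

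$$\min\ \tfrac12p^THp-v^Tp\qquad\text{s.t.}\quad p_i=0\ \text{ for } i\notin S. \tag{1.2}$$

The solution of (1.2) is $G_Sv$, where $G_S$ is $(H_{SS})^{-1}$ padded with zeros. Every right-hand side counts as a separate call. Thus a bound on the number of calls also bounds the number of changes of the working set.

### 1.3 Trust-Region and Interior Point Steps

A Euclidean trust region adds a multiple of the identity to $H_{SS}$. A diagonally scaled trust region, or a barrier for the bounds, leads to a **shifted system**

$$(H+D)p=v,\qquad D\succeq0\ \text{ diagonal}. \tag{1.3}$$

Subproblem (1.2) is the limiting case of (1.3) in which every diagonal entry of $D$ is $0$ or $\infty$. We call $p$ an **$\varepsilon$-solution** of (1.3) if $\|p-p^*\|_{H+D}\le\varepsilon\|p^*\|_{H+D}$, where $p^*$ is the exact solution and $\|p\|_A^2=p^TAp$.

### 1.4 Overview of the New Method

Put

$$L:=3+\ln(n\kappa),\qquad \Lambda:=\exp\!\big(CL^{2/3}(\ln L)^{1/3}\big), \tag{1.4}$$

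with a sufficiently large absolute constant $C$. Then $\Lambda=(n\kappa)^{o(1)}$ as $n\kappa\to\infty$. For known eigenvalue bounds, exact arithmetic and $0<\varepsilon\le\frac12$, we prove the following.

- A randomized algorithm finds an $\varepsilon$-solution of any shifted system with an expected number of at most $\Lambda\ln(1/\varepsilon)$ calls (Theorem 5.2).
- The reduced gradient of (1.1) can be decreased by the factor $\varepsilon$ with an expected number of at most $\sqrt n\,\Lambda\ln(1/\varepsilon)$ calls (Theorem 5.3). The remaining arithmetic is $\mathcal O(n)$ times this bound.
- Deterministic algorithms need $\Omega(\min\{n,\kappa^{1/4}\})$ calls in the worst case for a $\frac1{20}$-solution of one shifted system, even if (1.2) may contain a scalar trust-region shift (Theorem 6.1).

The method is not a classical pivoting rule. Its outer iterates follow the central path, and its working sets are random sets that serve to solve (1.3).

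The construction is a mutual recursion. A small pool of suitably distributed working sets turns a solver for $H+D/b$ into a solver for $H+D$, where $b$ is large. Conversely, a solver for $H+D$ lets us round all but a fraction $1/m$ of the entries of $D$ to $0$ or $\infty$, while nearly preserving the mean of $(H+D)^{-1}$. The remaining entries are rounded recursively. Up to logarithms, the recursion has $b^2$ branches per level, and its depth is about $\log_m n$. It is therefore cheap when $m$ is much larger than $b$.

Section 2 contains the assumptions and auxiliary results. The two parts of the recursion are analyzed in Sect. 3 and assembled in Sect. 4. The upper bounds are proved in Sect. 5 and the lower bound in Sect. 6.

## 2 Complexity

### 2.1 Known Complexity

With $n$ calls one can read off $H$, and acceleration needs $\mathcal O(\sqrt\kappa\log(n\kappa/\varepsilon))$ calls. Up to logarithms, $\min\{n,\sqrt\kappa\}$ is the best general bound on the number of calls that we know from the literature. With calls of type (i) alone, randomization does not essentially improve it, even in the absence of bounds [4,5].

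Theorem 5.3 improves this bound by a power of $n$ whenever $n^{1+\gamma}\le\kappa\le n^{\mathcal O(1)}$ for a fixed $\gamma>0$ and $\log(1/\varepsilon)=n^{o(1)}$. For example, at $\kappa=n^2$ it replaces $n$ by $n^{1/2+o(1)}$.

### 2.2 Some Auxiliary Results

**Assumption on the problem:**

(A1) $\mathrm{Id}\preceq H\preceq\kappa\,\mathrm{Id}$. The number $\kappa$, the vector $c$, the box and a point $x^0\in\mathbf x$ are known.

**Assumption on the algorithm:**

(A2) $H$ is accessed only through calls. Calls and real arithmetic are exact, and independent random numbers are available.

Any pair of known positive eigenvalue bounds reduces to (A1) by scaling $f$. Unmarked norms are Euclidean or spectral.

For a **weight vector** $d\in[0,\infty]^n$, let

$$I(d):=\{i\mid d_i<\infty\},\qquad U(d):=\{i\mid 0<d_i<\infty\}.$$

The indices in $U(d)$ are called **undecided**. Let $D=D(d)$ be diagonal, with entries $d_i$ on $I=I(d)$ and zeros elsewhere. Let $A(d)$ and $G(d)$ be $(H+D)_{II}$ and its inverse, both padded with zeros. For infinite weights, (1.3) is understood on $I(d)$. If $U(d)=\emptyset$, then $G(d)=G_{I(d)}$. Define

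$$Q(d):=H^{1/2}G(d)H^{1/2},\qquad Q_S:=H^{1/2}G_SH^{1/2},$$

$$T(d):=D^{1/2}G(d)D^{1/2},\qquad \tau_i(d):=T(d)_{ii}.$$

The identity $G(H+D)G=G$ gives $Q-Q^2\succeq0$ and $T-T^2\succeq0$. More precisely,

$$H^{1/2}GDGH^{1/2}=Q-Q^2,\qquad 0\preceq Q\preceq\mathrm{Id},\qquad 0\preceq T\preceq\mathrm{Id}. \tag{2.1}$$

In particular, $\|Q(d)-Q(d')\|\le1$ for all $d,d'$. Hence a failure of probability $\delta$ changes the mean of a random matrix $Q(d')$ by at most $\delta$ in norm.

The first result exchanges the weights $0$ and $\infty$.

**Proposition 2.1** *Let $Q^\vee$ and $\tau^\vee$ be formed with $H^{-1}$ in place of $H$, and let $1/d$ be taken componentwise. Then $Q^\vee(1/d)=\mathrm{Id}-Q(d)$. For $i\in U(d)$,*

$$(H-HG(d)H)_{ii}=d_i(1-\tau_i(d)),\qquad \tau_i^\vee(1/d)=1-\tau_i(d).$$

*Proof* For $d\in(0,\infty)^n$, all claims follow from

$$(H^{-1}+D^{-1})^{-1}=H-HGH=D-DGD.$$

They extend by continuity. Indeed, $p=G(d)v$ solves the nonsingular system $(1-\alpha_i)(Hp-v)_i+\alpha_ip_i=0$ with $\alpha_i=d_i/(1+d_i)\in[0,1]$, so $G$ is continuous on $[0,\infty]^n$. ∎

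A symmetric matrix $P$ is a **$\theta$-preconditioner** for $d$ if $G(d)/\theta\preceq P\preceq G(d)$. It is **$\zeta$-accurate** for $d$ if $(1-\zeta)G(d)\preceq P\preceq G(d)$. Such matrices are never formed explicitly. The **cost** of $P$ is the number of calls used to multiply a vector by it.

**Proposition 2.2** *Let $P$ be a $\theta$-preconditioner for $d$ of cost $a$, and let $k\ge\theta\ln(1/\zeta)$. Then the **refinement***

$$P^{[k]}:=\sum_{j=0}^{k-1}(\mathrm{Id}-PA(d))^jP$$

*is $\zeta$-accurate for $d$ and has cost at most $k(a+1)$.*

*Proof* On $\mathbb R^{I(d)}$, the matrix $X=A^{1/2}PA^{1/2}$ has its spectrum in $[1/\theta,1]$, and $A^{1/2}P^{[k]}A^{1/2}=\mathrm{Id}-(\mathrm{Id}-X)^k$. The product $P^{[k]}v$ results from $k$ steps $p\leftarrow p+P(v-Ap)$, starting at $p=0$. ∎

We use the matrix Bernstein inequality [21, Theorem 1.4] in the following form. Let $X_i$ be independent symmetric $n\times n$ matrices with $\mathbb EX_i=0$, $\|X_i\|\le R$ and $\|\sum_i\mathbb EX_i^2\|\le R$. Then

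$$\Pr\Big(\Big\|\sum_iX_i\Big\|\ge s\Big)\le2n\exp\Big(-\frac{s^2}{3R}\Big)\qquad\text{for }0<s\le1. \tag{2.2}$$

The next result is the sampling argument of [19]. It holds for every positive definite $H$.

**Proposition 2.3** *Let $V\subseteq U(d)$ with $\tau_i(d)\le\lambda$ on $V$, and let $0<q\le1$, $0<s\le\frac12$. Independently for $i\in V$, replace $d_i$ by $d_i/q$ with probability $q$ and by $0$ otherwise. With probability at least $1-2n\exp(-s^2q/(3\lambda))$, the result $d'$ satisfies*

$$(1-s)G(d)\preceq G(d')\preceq(1+2s)G(d),$$

*and hence $\|Q(d')-Q(d)\|\le2s$.*

*Proof* Put $G=G(d)$ and $u_i=\sqrt{d_i}\,G^{1/2}e_i$. Then $\|u_i\|^2=\tau_i\le\lambda$ and $\sum_{i\in V}u_iu_i^T\preceq\mathrm{Id}$. With independent indicators $\chi_i$ of mean $q$,

$$G^{1/2}\big(A(d')-A(d)\big)G^{1/2}=\sum_{i\in V}(\chi_i/q-1)u_iu_i^T.$$

By (2.2) with $R=\lambda/q$, we have $(1-s)A(d)\preceq A(d')\preceq(1+s)A(d)$ with the stated probability. Now invert on $\mathbb R^{I(d)}$. ∎

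Large weights can be split off at no cost.

**Proposition 2.4** *Let $K=\{i\mid\kappa<d_i<\infty\}$, and obtain $\widehat d$ from $d$ by setting the weights in $K$ to $\infty$. Let $D_K^{-1}$ be diagonal, with entries $1/d_i$ on $K$ and zeros elsewhere. If $P$ is $\frac1{10}$-accurate for $\widehat d$, then $\frac13(P+D_K^{-1})$ is a $10$-preconditioner for $d$.*

*Proof* Write $x\in\mathbb R^{I(d)}$ as $y+z$, with $y$ supported on $I(\widehat d)$ and $z$ on $K$. Since $z^THz\le z^TDz$,

$$x^THx\le2y^THy+2z^TDz,\qquad y^THy\le2x^THx+2z^TDz.$$

Thus $x^T(H+D)x$ and $y^T(H+D)y+z^TDz$ are within a factor $3$ of each other. Inversion gives $\frac13G(d)\preceq G(\widehat d)+D_K^{-1}\preceq3G(d)$, and the claim follows. ∎

## 3 Enforcing a Good Agreement in the Mean

### 3.1 From Working Sets to a Preconditioner

An average of a few matrices $Q_S$ can approximate $Q(d)$ only up to an absolute error. This says nothing about the very small eigenvalues of $Q(d)$. A solver for the weights $d/b$ supplies exactly this missing information.

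**Proposition 3.1** *Let $b\ge2$, and let $P$ be $\frac1{12b}$-accurate for $d/b$. Let $\overline G$ be an average of matrices $G_S$ with $S\subseteq I(d)$, and suppose that*

$$\|H^{1/2}\overline GH^{1/2}-Q(d)\|\le\frac1{4b}. \tag{3.1}$$

*Then*

$$P^+:=\tfrac12\big(PH\overline GHP+P/b\big) \tag{3.2}$$

*is an $8$-preconditioner for $d$.*

*Proof* Put $G=G(d)$, $G_1=G(d/b)$ and $\zeta=1/(12b)$. Then $G\preceq G_1\preceq bG$ and $G_1HG_1\preceq G_1$. Consider first

$$F:=G_1HGHG_1+G_1/b.$$

On $\mathbb R^{I(d)}$, a congruence makes $H$ the identity and $D$ diagonal. For a diagonal entry $\beta\ge0$, the entries of $G$ and $G_1$ are $1/(1+\beta)$ and $t=b/(b+\beta)$. The ratio of the entries of $F$ and $G$ is $t^2+1-t+t/b$. Hence

$$\tfrac34G\preceq F\preceq\tfrac32G. \tag{3.3}$$

By (3.1), the matrix $G_1H(\overline G-G)HG_1$ lies between $\pm\frac1{4b}G_1HG_1$, and therefore between $\pm\frac14G$.

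It remains to replace $G_1$ by $P$. On $\mathbb R^{I(d)}$, put

$$X=G_1^{-1/2}PG_1^{-1/2},\qquad Z=G_1^{1/2}H\overline GHG_1^{1/2}.$$

Then $(1-\zeta)\mathrm{Id}\preceq X\preceq\mathrm{Id}$. Also $0\preceq Z\preceq\mathrm{Id}$, because $H\overline GH\preceq H$. It follows that

$$\|XZX-Z+(X-\mathrm{Id})/b\|\le3\zeta.$$

So the replacement causes a change between $\pm3\zeta G_1$, hence between $\pm\frac14G$. Together with (3.3), this gives $\frac14G\preceq2P^+\preceq2G$. ∎

A product with $P^+$ needs only two products with $P$, however large $b$ is.

### 3.2 From a Preconditioner to Fewer Undecided Indices

Proposition 2.3 and its dual remove only indices for which $\tau_i$ is near $0$ or $1$. We first bring most indices into this position by a random walk on the weights.

Let $m\ge2$ and $W\ge10$ be integers, let $\eta:=W^{-12}$, and let $P$ be an $m$-preconditioner for $d$. The walk starts at $w=d$. For $i\in U(d)$ put $\rho_i:=w_i/d_i$, and call $i$ **moving** if $1/W<\rho_i<W$. The following step is repeated $W^{29}$ times.

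1. Regard $P/(2W)$ as a $4W^2m$-preconditioner for $w$, and refine it to an $\eta$-accurate matrix $\widetilde G$. Put $\widetilde T=D(w)^{1/2}\widetilde GD(w)^{1/2}$.
2. Draw $\sigma$ uniformly from $\{-1,1\}^n$, and compute $\xi_i=\sigma_i(\widetilde T\sigma)_i$ for all $i$. Let $\overline\xi_i$ be the projection of $\xi_i$ onto $[-\eta^{-1/2},\eta^{-1/2}]$.
3. For every moving $i$, multiply $w_i$ by $1+\Delta_i$, where $\Delta_i:=\eta\sigma_i+\eta^2\overline\xi_i$.

Since $|\Delta_i|\le2\eta$, all $\rho_i$ stay in $[1/(2W),2W]$. This justifies step 1. An index that has stopped moving never moves again.

**Proposition 3.2** *The final weights $w$ satisfy*

$$\|\mathbb EQ(w)-Q(d)\|\le\frac2W,\qquad \mathbb E\min\{\tau_i(w),1-\tau_i(w)\}\le\frac8W\quad\text{for } i\in U(d).$$

*Proof* Consider one step from $w$ to $w^+$, with expectations conditional on the past. Let $G,Q,T,D,\tau$ refer to $w$. Let $\Delta$ and $\Sigma$ be diagonal, with entries $\Delta_i$ and $\sigma_i$ at the moving indices and zeros elsewhere. The Woodbury formula gives

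$$G(w^+)=G-GD^{1/2}\,\Delta(\mathrm{Id}+T\Delta)^{-1}D^{1/2}G. \tag{3.4}$$

The matrix $\widetilde T$ does not depend on $\sigma$, and $(1-\eta)T\preceq\widetilde T\preceq T$. Hence $|\mathbb E\xi_i-\tau_i|\le\eta$ and $\mathbb E\xi_i^2=(\widetilde T^2)_{ii}\le1$. The projection changes the mean by at most $\eta^{1/2}\mathbb E\xi_i^2$. For moving $i$, we obtain

$$|\mathbb E\Delta_i-\eta^2\tau_i|\le2\eta^{5/2}. \tag{3.5}$$

Since $\|\Delta-\eta\Sigma\|\le\eta^{3/2}$, we also have

$$\|\Delta T\Delta-\eta^2\Sigma T\Sigma\|\le3\eta^{5/2},$$

$$\|\Delta(\mathrm{Id}+T\Delta)^{-1}-\Delta+\Delta T\Delta\|\le\frac{(2\eta)^3}{1-2\eta}\le\eta^{5/2}.$$

The matrix $\mathbb E[\Sigma T\Sigma]$ is diagonal, with entries $\tau_i$ at the moving indices and zeros elsewhere. By (3.5), the terms of order $\eta^2$ cancel, and

$$\|\mathbb E[\Delta(\mathrm{Id}+T\Delta)^{-1}]\|\le6\eta^{5/2}.$$

Now (3.4) and (2.1) give

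$$-6\eta^{5/2}(Q-Q^2)\preceq\mathbb EQ(w^+)-Q\preceq6\eta^{5/2}(Q-Q^2). \tag{3.6}$$

As $\|Q-Q^2\|\le\frac14$ and $W^{29}\eta^{5/2}=1/W$, summation over all steps proves the first claim.

The matrix $Q-Q^2$ is bounded above by both $Q$ and $\mathrm{Id}-Q$. Iterating (3.6) and using $e^{6/W}\le2$, we find for the final weights

$$\mathbb EQ(w)\preceq2Q(d),\qquad \mathbb E[\mathrm{Id}-Q(w)]\preceq2(\mathrm{Id}-Q(d)).$$

Evaluate the first quadratic form at $H^{-1/2}e_i$ and the second at $H^{1/2}e_i$. With Proposition 2.1, this yields

$$\mathbb E[\tau_i(w)/\rho_i]\le2,\qquad\mathbb E[\rho_i(1-\tau_i(w))]\le2.$$

Thus each of the events $\rho_i\le1/W$ and $\rho_i\ge W$ contributes at most $2/W$ to $\mathbb E\min\{\tau_i,1-\tau_i\}$.

Let $\pi_i$ be the probability that $i$ is still moving at the end. While $i$ moves, (3.5) gives

$$\mathbb E(1+\Delta_i)^2\ge1-4\eta^{5/2}+(\eta-\eta^{3/2})^2\ge1+\eta^2/2.$$

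So each step increases the unconditional mean of $\rho_i^2$ by at least $\pi_i\eta^2/(2W^2)$. Since $\rho_i^2\le4W^2$ and $W^{29}\eta^2=W^5$, we get $\pi_i\le8/W$. This last event contributes at most $4/W$. ∎

The procedure **REDUCE**$(d,P)$ uses $W=m^{26}$, $\delta=m^{-23}$ and $q=m^{-3}$.

(R1) Run the walk, obtaining $w$.

(R2) At the fixed weights $w$, average $8m^2/\delta^2$ independent copies of $\xi$ to obtain $\widetilde\tau$. Put

$$V_0=\{i\in U(d)\mid\widetilde\tau_i\le2\delta\},\qquad V_\infty=\{i\in U(d)\mid\widetilde\tau_i\ge1-2\delta\}.$$

(R3) Independently for $i\in V_0$, replace $w_i$ by $w_i/q$ with probability $q$ and by $0$ otherwise.

(R4) Independently for $i\in V_\infty$, replace $w_i$ by $qw_i$ with probability $q$ and by $\infty$ otherwise.

(R5) If more than $|U(d)|/m$ undecided weights remain, set all of them to $0$. Return the resulting vector $d'$.

All iteration counts are fixed in advance, so the procedure is defined even if $P$ is not a valid preconditioner.

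**Proposition 3.3** *There are absolute constants $m_0\ge16$ and $C_0$ with the following property. Let $m\ge\max\{m_0,\ln n\}$, let $U(d)\ne\emptyset$, and let $P$ have cost $a$. Then **REDUCE** uses at most $m^{C_0}(a+1)$ calls and always returns $d'$ with*

$$I(d')\subseteq I(d),\qquad |U(d')|\le|U(d)|/m.$$

*If $P$ is an $m$-preconditioner for $d$, then $\|\mathbb EQ(d')-Q(d)\|\le1/m$.*

*Proof* Only the last claim is not immediate from the construction. We bound four failure probabilities, using $n\le e^m$.

*Estimation.* For fixed $i$, the products $\sigma_i\sigma_j$ with $j\ne i$ are independent signs, and $\sum_j\widetilde T_{ij}^2\le1$. By Hoeffding's inequality, $|\widetilde\tau_i-\widetilde T_{ii}|\le\delta/2$ for all $i$, except with probability $2ne^{-m^2}$. Since $\eta\le\delta/2$, we then have $|\widetilde\tau_i-\tau_i(w)|\le\delta$. Consequently, $\tau_i(w)\le3\delta$ on $V_0$ and $\tau_i(w)\ge1-3\delta$ on $V_\infty$.

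*Step (R3).* Apply Proposition 2.3 with $\lambda=3\delta$ and $s=m^{-9}$. Except with probability $2ne^{-m^2/9}$, the matrix $Q$ changes by at most $2m^{-9}$, and afterwards

$$\tau_i\ge(1-m^{-9})(1-3\delta)\ge1-4m^{-9}\qquad\text{for }i\in V_\infty.$$

*Step (R4).* This is the sampling of Proposition 2.3 for $H^{-1}$ and the reciprocal weights. By Proposition 2.1, we may take $\lambda=4m^{-9}$ and $s=m^{-2}$. Except with probability $2ne^{-m^2/12}$, the matrix $Q$ changes by at most $2m^{-2}$.

*Step (R5).* If the estimation succeeds, every index in $U(d)\setminus(V_0\cup V_\infty)$ has $\min\{\tau_i(w),1-\tau_i(w)\}>\delta$. By Proposition 3.2, the expected number of indices with this property is at most $8m^{-3}|U(d)|$. The expected number of indices in $V_0\cup V_\infty$ that stay undecided is at most $m^{-3}|U(d)|$. By Markov's inequality, the probability that the estimation succeeds and (R5) changes the weights is at most $9m^{-2}$.

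Thus $\|Q(d')-Q(w)\|\le4m^{-2}$ outside an event of probability $\mathcal O(m^{-2})$. With Proposition 3.2, we obtain $\|\mathbb EQ(d')-Q(d)\|=\mathcal O(m^{-2})$. This is at most $1/m$ if $m_0$ is large enough. ∎

## 4 The Randomized Algorithm

The tuning parameters are

$$b=\big\lceil5\exp\big(L^{1/3}(\ln L)^{2/3}\big)\big\rceil,\qquad m=\big\lceil m_0Lb\exp\big(L^{2/3}(\ln L)^{1/3}\big)\big\rceil,$$

$$J=\lceil\log_b\kappa\rceil,\qquad k=\lceil8\ln(12b)\rceil,\qquad N=\big\lceil192b^2\ln\big(2nm(J+1)\big)\big\rceil.$$

They are the same at all levels of the recursion.

**Algorithm 1 BUILD$(d)$**

*Purpose:* construct a preconditioner for $d$.

1. Form $K$ and $\widehat d$ as in Proposition 2.4. Put $d^j=b^{j-J}\widehat d$ for $j=0,\dots,J$.
2. Let $P_0$ be the $k$-step refinement of $\frac12G_{I(\widehat d)}$ for $d^0$.
3. For $j=1,\dots,J$:
   - Run **ROUND**$(d^j,P_{j-1}/b)$ independently $N$ times, obtaining $S_1,\dots,S_N$.
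   - Define $P^+$ by (3.2), with $P=P_{j-1}$ and $\overline G=\frac1N\sum_lG_{S_l}$.
   - Let $P_j$ be the $k$-step refinement of $P^+$ for $d^j$.
4. Return $\frac13(P_J+D_K^{-1})$, represented by $d$ and the $JN$ working sets.

**Algorithm 2 ROUND$(d,P)$**

*Purpose:* draw a working set $S$ for which the mean of $Q_S$ is close to $Q(d)$.

1. If $U(d)=\emptyset$, return $I(d)$.
2. Compute $d'=$ **REDUCE**$(d,P)$ and $P'=$ **BUILD**$(d')$.
3. Return **ROUND**$(d',P')$.

**Algorithm 3 SOLVE$(d,v,\varepsilon)$**

*Purpose:* find an $\varepsilon$-solution of the shifted system. Vectors are restricted to $I(d)$, and $A_0:=\mathrm{Id}+D$.

1. Compute $P=$ **BUILD**$(d)$ and $p=P^{[k']}v$, where $k'=\lceil10\ln(\kappa/\varepsilon)\rceil$.
2. If $\|A(d)p-v\|_{A_0^{-1}}\le\varepsilon\kappa^{-1/2}\|v\|_{A_0^{-1}}$, return $p$. Otherwise go to step 1.

The outer iteration is the standard short-step barrier method [17], preceded by a reduction of the box and followed by one projected gradient step. Let $\pi[\cdot]$ denote the projection onto $\mathbf x$.

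**Algorithm 4 RAS, randomized active set solver**

*Purpose:* solve (1.1) approximately. *Input:* $x^0\in\mathbf x$ and $\varepsilon$.

1. Put $R=\|g^{\rm red}(x^0)\|$. If $R=0$, return $x^0$.
2. Fix $x_i=\underline x_i$ if $g_i(x^0)>\kappa R$, and fix $x_i=\overline x_i$ if $g_i(x^0)<-\kappa R$. Intersect every other interval with $[x_i^0-R,x_i^0+R]$. Call the resulting box $[l,u]$, and put $I=\{i\mid l_i<u_i\}$. If $I=\emptyset$, return $l$.
3. As functions of $x_I$, define $\phi=-\sum_{i\in I}\ln\big((x_i-l_i)(u_i-x_i)\big)$ and $F_t=tf+\phi$. Put $x=\frac12(l+u)$ and $t=1/(20\sqrt n\,\kappa R^2)$.
4. While $t<24n^2\kappa^2/(\varepsilon R)^2$:
   - Multiply $t$ by $1+1/(12\sqrt n)$.
   - Put $d_i=\nabla^2\phi(x)_{ii}/t$ on $I$ and $d_i=\infty$ elsewhere.
   - Add **SOLVE**$(d,-\nabla F_t(x)/t,\frac1{20})$ to $x$.
5. Return $y=\pi[x-g(x)/\kappa]$.

## 5 Complexity Analysis

Throughout this section, (A1) and (A2) hold and $0<\varepsilon\le\frac12$. We abbreviate $E:=L^{2/3}(\ln L)^{1/3}$.

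**Proposition 5.1** *For every $d\in[0,\infty]^n$, **BUILD**$(d)$ uses $e^{\mathcal O(E)}$ calls and returns a matrix of cost $e^{\mathcal O(E)}$. With probability at least $1-1/m$, this matrix is a $10$-preconditioner for $d$.*

*Proof* Put $\overline h=\lfloor\log_mn\rfloor+1$. Then $n<m^{\overline h}$ and $\overline h\le L$, so

$$2\overline h/m\le1/(8b). \tag{5.1}$$

We prove two statements by induction on $h=0,\dots,\overline h$, for all $d$ with $|U(d)|<m^h$.

(a$_h$) **ROUND**$(d,P)$ terminates and returns $S\subseteq I(d)$. If $P$ is an $m$-preconditioner for $d$, then $\|\mathbb EQ_S-Q(d)\|\le2h/m$.

(b$_h$) **BUILD**$(d)$ terminates, and it returns a $10$-preconditioner with probability at least $1-1/m$.

Statement (a$_0$) holds because $U(d)$ is empty.

*Step 1: (a$_h$) implies (b$_h$).* The finite weights of $d^0$ are at most $1$. By (A1), $\frac12G_{I(\widehat d)}$ is a $2$-preconditioner for $d^0$. Hence $P_0$ is $\frac1{12b}$-accurate.

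Condition on the first $j-1$ passes of the loop, and suppose that $P_{j-1}$ is $\frac1{12b}$-accurate for $d^{j-1}=d^j/b$. Then $P_{j-1}/b$ is a $2b$-preconditioner for $d^j$, and $2b\le m$. Moreover, $U(d^j)\subseteq U(d)$. By (a$_h$) and (5.1), the independent matrices $Q_{S_l}$ have a common mean within $1/(8b)$ of $Q(d^j)$.

By (2.2) with $R=1/N$, their average is within $1/(8b)$ of this mean, except with probability

$$2n\exp\big(-N/(192b^2)\big)\le\frac1{m(J+1)}.$$

Outside this event (3.1) holds, and Propositions 3.1 and 2.2 show that $P_j$ is $\frac1{12b}$-accurate for $d^j$. A union bound over $j$ and Proposition 2.4 give (b$_h$).

*Step 2: (a$_{h-1}$) and (b$_{h-1}$) imply (a$_h$).* We may assume $U(d)\ne\emptyset$. By Proposition 3.3, we always have $|U(d')|<m^{h-1}$ and $I(d')\subseteq I(d)$. This gives termination and $S\subseteq I(d)$.

Given $d'$, the matrix $P'$ is a $10$-preconditioner except with probability $1/m$. Therefore

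$$\|\mathbb E[Q_S\mid d']-Q(d')\|\le\frac{2(h-1)}m+\frac1m.$$

If $P$ is an $m$-preconditioner, then also $\|\mathbb EQ(d')-Q(d)\|\le1/m$, and (a$_h$) follows.

*Step 3: the cost of the preconditioners.* The cost $a_j$ of $P_j$ satisfies $a_0\le2k$ and $a_j\le k(2a_{j-1}+N+3)$. So every $P_j$, anywhere in the recursion, has cost at most

$$a:=(N+3)(3k)^{J+1}.$$

This bound does not depend on $h$, because a stored working set is applied by one call, however it was found.

*Step 4: the cost of the construction.* Let $r_h$ be the largest number of calls made by **ROUND** when $|U(d)|<m^h$ and $P$ has cost at most $a$. For such $d$, **BUILD** makes at most $JNr_h$ calls. Hence

$$r_0=0,\qquad r_h\le m^{C_0}(a+1)+(JN+1)r_{h-1}.$$

Consequently, **BUILD** makes at most

$$m^{C_0}(a+1)(JN+2)^{\overline h+1} \tag{5.2}$$

calls. We have $\ln b=\Theta(L^{1/3}(\ln L)^{2/3})$ and $\ln m=\Theta(E)$. Also $\ln(3k)=\mathcal O(\ln L)$, while $\ln N$ and $\ln(JN+2)$ are $\mathcal O(\ln b)$. Thus

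$$\ln a=\mathcal O\Big(\ln b+\frac{L\ln L}{\ln b}\Big)=\mathcal O(E),$$

$$(\overline h+1)\ln(JN+2)=\mathcal O\Big(\Big(1+\frac LE\Big)\ln b\Big)=\mathcal O(E).$$

So both $a$ and (5.2) are $e^{\mathcal O(E)}$. ∎

**Theorem 5.2** *Under (A1) and (A2), for all $d\in[0,\infty]^n$ and all $v$, **SOLVE** terminates almost surely and returns an $\varepsilon$-solution of the shifted system. The expected number of calls is at most $\Lambda\ln(1/\varepsilon)$. The expected number of other operations is $\mathcal O(n\Lambda\ln(1/\varepsilon))$.*

*Proof* On $\mathbb R^{I(d)}$, put $A=A(d)$, $p^*=A^{-1}v$ and $r=Ap-v$. We have $A_0\preceq A\preceq\kappa A_0$. If the test is passed, then

$$\|p-p^*\|_A=\|r\|_{A^{-1}}\le\|r\|_{A_0^{-1}}\le\varepsilon\kappa^{-1/2}\|v\|_{A_0^{-1}}\le\varepsilon\|p^*\|_A.$$

If $P$ is a $10$-preconditioner, then Proposition 2.2 gives $\|r\|_{A^{-1}}\le(\varepsilon/\kappa)\|v\|_{A^{-1}}$, and the test is passed. So the expected number of attempts is at most $2$.

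By Proposition 5.1, each attempt takes $e^{\mathcal O(E)}\ln(\kappa/\varepsilon)$ calls. The factor $\ln\kappa$ is absorbed in $\Lambda$. All other work consists of componentwise operations on vectors of length $n$, whose number obeys the same estimates. ∎

We can now bound the number of active set subproblems needed for (1.1).

**Theorem 5.3** *Under (A1) and (A2), **RAS** terminates almost surely and returns $y\in\mathbf x$ with*

$$\|g^{\rm red}(y)\|_\infty\le\|g^{\rm red}(y)\|\le\varepsilon\|g^{\rm red}(x^0)\|_\infty. \tag{5.3}$$

*The expected number of calls is at most $\sqrt n\,\Lambda\ln(1/\varepsilon)$. The expected number of other operations is $\mathcal O(n)$ times this bound.*

*Proof* For $x\in\mathbf x$, (A1) and the optimality of $\widehat x$ give

$$\|x-\widehat x\|^2\le g(x)^T(x-\widehat x)\le g^{\rm red}(x)^T(x-\widehat x).$$

Hence

$$\|x-\widehat x\|\le\|g^{\rm red}(x)\|. \tag{5.4}$$

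In particular, $\|x^0-\widehat x\|\le R$ and $\|g(x^0)-g(\widehat x)\|\le\kappa R$. So the variables fixed in step 2 are strongly active at the chosen bounds, and $\widehat x\in[l,u]$.

Let $\|\cdot\|_x$ be the norm defined by $\nabla^2F_t(x)$, let $\|\cdot\|_x^*$ be its dual, and put $\lambda_t(x)=\|\nabla F_t(x)\|_x^*$. We show that $\lambda_t(x)\le0.1$ whenever the loop condition is tested.

At the center of $[l,u]$, we have $\nabla\phi=0$, $\nabla^2\phi\succeq R^{-2}\mathrm{Id}$ and $\|g_I\|\le2\sqrt n\,\kappa R$. So the bound holds initially.

Let $\alpha=1/(12\sqrt n)$. Then $\nabla F_{(1+\alpha)t}=(1+\alpha)\nabla F_t-\alpha\nabla\phi$. Moreover, $\|\nabla\phi\|_x^*\le\sqrt n$, and the dual norm decreases as $t$ grows. After $t$ is updated, we therefore have $\lambda_t(x)\le\frac{13}{120}+\frac1{12}<0.2$.

Since $\nabla^2F_t(x)=t(H+D)_{II}$, the computed step $p$ differs from the Newton step by at most $0.01$ in $\|\cdot\|_x$. Thus $r:=\|p\|_x\le0.21$. The function $F_t$ is self-concordant. For $r<1$, this implies [17, Sect. 4.1] that $x+p$ is interior and that

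$$\|\nabla F_t(x+p)-\nabla F_t(x)-\nabla^2F_t(x)p\|_x^*\le\frac{r^2}{1-r},\qquad \|\cdot\|_{x+p}^*\le\frac{\|\cdot\|_x^*}{1-r}.$$

Hence $\lambda_t(x+p)\le(0.01+0.21^2/0.79)/0.79<0.1$, as claimed.

At the end, put $z=\widehat x-x$. For each of the at most $2n$ barrier terms, let $\omega_j\ge0$ be the ratio of its slacks at $\widehat x$ and at $x$. Then

$$\begin{aligned}t\big(f(x)-f(\widehat x)\big)&=\nabla\phi(x)^Tz_I-\nabla F_t(x)^Tz_I-\tfrac t2z^THz\\&\le\sum_j\big(1-\omega_j+0.1|1-\omega_j|\big)+0.1\sqrt{tz^THz}-\tfrac t2z^THz\le3n.\end{aligned}$$

By strong convexity, $\|z\|^2\le6n/t$.

The map in step 5 is nonexpansive and fixes $\widehat x$, so $\|y-x\|\le2\|z\|$. The vector $(\kappa\,\mathrm{Id}-H)(x-y)$ is the sum of $g(y)$ and a normal vector of $\mathbf x$ at $y$. Therefore

$$\|g^{\rm red}(y)\|\le2\kappa\sqrt{6n/t}\le\varepsilon R/\sqrt n\le\varepsilon\|g^{\rm red}(x^0)\|_\infty.$$

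The loop is executed $\mathcal O(\sqrt n\ln(n\kappa/\varepsilon))$ times. Theorem 5.2 now gives the bounds on the work, after enlarging $C$ in (1.4). ∎

The same accuracy identifies the strongly active variables whose gradient components are not too small.

**Corollary 5.4** *Put $\gamma=\varepsilon\|g^{\rm red}(x^0)\|_\infty$. The output of **RAS** has $y_i=\widehat x_i$ whenever $|g_i(\widehat x)|>(\kappa+1)\gamma$. Suppose that this inequality holds for all active variables of $\widehat x$, and that all free variables of $\widehat x$ are farther than $\gamma$ from their bounds. Then two further calls give $\widehat x$ exactly.*

*Proof* By (5.3) and (5.4), $\|y-\widehat x\|\le\gamma$ and $\|g(y)-g(\widehat x)\|\le\kappa\gamma$. If $g_i(\widehat x)>(\kappa+1)\gamma$, then $g_i(y)>\gamma$, and (5.3) forces $y_i=\underline x_i$. Upper bounds are treated in the same way. Under the additional hypotheses, $y$ and $\widehat x$ have the same set $S$ of free indices and agree outside $S$. Hence $\widehat x=y-G_Sg(y)$. ∎

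## 6 The Need for Randomization

Theorem 5.2 has no deterministic counterpart. The proof uses a resisting oracle in the tradition of Nemirovsky [16]. See Kornowski and Shamir [11] for a recent construction for matrix-vector products.

**Theorem 6.1** *Let $n$ be a multiple of $3$, and let $\kappa\ge10$. There are $d$ and $v$ such that every deterministic algorithm making at most $\frac1{50}\min\{n,\kappa^{1/4}\}$ calls fails to return a $\frac1{20}$-solution of (1.3) for some $H$ with $\mathrm{Id}\preceq H\preceq\kappa\,\mathrm{Id}$. This remains true if each call (1.2) may use $H+\lambda\,\mathrm{Id}$ with any chosen $\lambda\ge0$.*

*Proof* Products and quotients of vectors are componentwise. Split the indices into three equal groups, with weights $d_i=1$, $\sqrt\kappa$ and $\kappa$. Put $s=\sqrt{(1+d)/(\kappa+d)}$. The values of $s$ on different groups differ by a factor of at least $\Gamma:=\kappa^{1/4}/\sqrt2$. Fix a unit vector $e$, and put $v=\sqrt{(1+d)(\kappa+d)}\,e$.

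*The instances.* For a subspace $\mathcal M$, let $H$ have eigenvalue $1$ on $\mathcal M/s$ and eigenvalue $\kappa$ on its orthogonal complement $s\mathcal M^\perp$. Write $x=u/s+sw$ with $u\in\mathcal M$ and $w\in\mathcal M^\perp$. Then $Hx=u/s+\kappa sw$, and $(H+D)x=v$ is equivalent to $u+w=e$.

A call prescribes, for each $i$, either $x_i$ or $(Hx+\lambda x)_i$. It is therefore answered by the unique solution of a system

$$\omega u+w/\omega=r,\qquad u\in\mathcal M,\quad w\in\mathcal M^\perp, \tag{6.1}$$

where $\omega>0$ and $\omega s$ takes at most two values. One of these values is taken on at least half of each of two groups. Hence there are disjoint sets $N_1,N_2$ of size at least $n/6$ on which $\omega$ is constant, with values satisfying $\omega_2\ge\Gamma\omega_1$.

*The invariant.* After $t$ calls, we have orthogonal subspaces $X,Y$ of dimension at most $t$, such that all answers are correct whenever $X\subseteq\mathcal M\subseteq Y^\perp$. We also have vectors $p,q$ with

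$$p\perp X,\qquad q\perp Y,\qquad p^Tq=1,\qquad\|p-e\|^2=\|q-e\|^2=2t/\Gamma. \tag{6.2}$$

Initially, $X=Y=\{0\}$ and $p=q=e$.

*The next answer.* Let $Z$ be the orthogonal complement of $\omega X+Y/\omega$. Decompose $r=r_X+r_Y+r_0$ along these three mutually orthogonal spaces. Let $p_0,q_0$ be the projections of $p/\omega$ and $\omega q$ onto $Z$. By (6.2), $p_0^Tq_0=1$.

As $t+1\le n/50$, we have $n/6>2t+4$. So we can choose $\varphi$ supported on $N_1$ and $\psi$ supported on $N_2$, both in $Z$ and both orthogonal to $p_0,q_0,r_0,e$. Scale them so that $\|\omega\varphi\|^2=\|\psi/\omega\|^2=2/\Gamma$. Then $\|\varphi\|\|\psi\|\ge2$, and for all real $\alpha,\beta$,

$$\|\alpha(p_0+\varphi)+\beta(q_0+\psi)\|^2-\|-\alpha p_0+\beta q_0\|^2=4\alpha\beta+\alpha^2\|\varphi\|^2+\beta^2\|\psi\|^2\ge0.$$

Thus the linear functional

$$\alpha(p_0+\varphi)+\beta(q_0+\psi)\mapsto(-\alpha p_0+\beta q_0)^Tr_0$$

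has norm at most $\|r_0\|$. Since $\dim Z\ge3$, there is $z\in Z$ with

$$\|z\|=\|r_0\|,\qquad(p_0+\varphi)^Tz=-p_0^Tr_0,\qquad(q_0+\psi)^Tz=q_0^Tr_0.$$

Answer (6.1) by

$$\omega u=r_X+\tfrac12(r_0+z),\qquad w/\omega=r_Y+\tfrac12(r_0-z).$$

Then $u\perp Y$, $w\perp X$ and $u\perp w$. Add $u$ to $X$ and $w$ to $Y$, and replace $p,q$ by $p+\omega\varphi$ and $q+\psi/\omega$. The choices of $\varphi,\psi,z$ preserve the first three relations in (6.2). Since $\omega$ is constant on $N_1$ and on $N_2$, the two increments are orthogonal to $p-e$ and $q-e$, respectively. This gives the last relation.

*Conclusion.* At the end, $2t/\Gamma\le1/16$, so $\|p-e\|$ and $\|q-e\|$ are at most $\frac14$. Both $\mathcal M_1=X+\mathbb Rq$ and $\mathcal M_2=X$ are consistent with all answers. The projections $u_1,u_2$ of $e$ onto these spaces satisfy $\|u_1-e\|\le\frac14$ and $\|u_2\|\le\frac14$. Hence $\|u_1-u_2\|\ge\frac12$.

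The two exact solutions differ by $x_1-x_2=(1/s-s)(u_1-u_2)$, and

$$d_i(1/s_i-s_i)^2=\frac{d_i(\kappa-1)^2}{(1+d_i)(\kappa+d_i)}\ge\frac\kappa5.$$

So $\|x_1-x_2\|_D\ge\sqrt{\kappa/20}$. In each instance, $\|x_j\|_{H+D}^2\le v^TD^{-1}v\le4\kappa$. A common $\frac1{20}$-solution would therefore give $\|x_1-x_2\|_D\le\sqrt\kappa/5$, a contradiction. ∎

For $\kappa=n^4$, one shifted system thus takes $\Theta(n)$ calls deterministically and $n^{o(1)}$ expected calls with randomization.

## 7 Conclusion

For strictly convex quadratic problems with known eigenvalue bounds, and in exact arithmetic, we have shown that

- random active set subproblems simulate any diagonally shifted Newton system with $(n\kappa)^{o(1)}$ expected calls per digit;
- problem (1.1) can be solved with $\sqrt n\,(n\kappa)^{o(1)}$ expected calls per digit of the reduced gradient, whether or not its solution is degenerate;
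- no deterministic algorithm achieves the first of these bounds, even with scalar trust-region shifts.

The constant in (1.4) is very large, and we make no claim of practical efficiency. In particular, when the entries of $H$ are available, (1.3) is better solved directly. The results concern what can be achieved with the subproblem (1.2). We have not determined whether $\Lambda$ can be replaced by a power of $\log(n\kappa)$, nor whether the exponent $\frac12$ in Theorem 5.3 is optimal.
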